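# Regression from Biased Samples without Overlap, When the Mean Is Smoother than the Strata or the Noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $m(\mathbf x)=E(Y|\mathbf X=\mathbf x)$ be $\beta$-Hölder on $[0,1]^d$, and let $(Y,\mathbf X)$ be observed through selection-biased samples of total size $N$, with pooled weight bounded away from zero and infinity. We show that smoothness of $m$ can replace overlap between the samples when the stratum boundaries or the error distribution are rougher in $\mathbf x$ than $m$. Suppose that finitely many constants in the weights are unknown, and that every wrong choice leaves roughness of order $\alpha<\beta$, proportional to its error, on a known set of dimension $\kappa\le 2(\alpha+\beta)$. The constants can then be estimated at the rate $N^{-(\beta-\alpha)/\gamma}$, where $\gamma=\max(2\beta+d-\kappa,\ \alpha+\beta+d-\kappa/2)$. The rate for $m(\mathbf x)$ is the slower of this one and $N^{-\beta/(2\beta+d)}$. Both rates are minimax for fixed strata of the response, if $\alpha>0$ or the set is a union of parallel coordinate hyperplanes. For analytic location-scale errors with a nowhere smooth scale and nonconstant $m$, a completely unknown weight $w(y)$ is identified. If the errors are normal, the scale is self-similar of order $\alpha<\min\{1,\beta d/(4\beta+2d)\}$, the weight has bounded variation, $\beta>1$ and $\beta\ge d/4$, then not knowing the weight has no first order effect on the local polynomial estimator at interior points where $\nabla m\ne0$.

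*Key words and phrases:* Identifiability, local polynomials, minimax rate, selection-biased sample, stratified sampling, unknown weight function.

## 1. Introduction

Consider a response $Y\in R$ and a covariate $\mathbf X\in[0,1]^d$ with joint distribution $F$, related by

$$Y=m(\mathbf X)+\epsilon,\qquad E(\epsilon|\mathbf X)=0. \tag{1.1}$$

The data are $s\ge1$ independent samples $\{(Y_{ij},\mathbf X_{ij});\ j=1,\dots,n_i\}$, of total size $N$. The $i$th sample is drawn from

$$G_i(dy,d\mathbf x)=W_i^{-1}w_i(y,\mathbf x)F(dy,d\mathbf x),\qquad W_i=\int w_i\,dF. \tag{1.2}$$

The leading example is the design of Jewell (1985), in which the $w_i$ are indicators of disjoint intervals of responses and the $W_i$ are the stratum probabilities.

For known $w_i$ and unknown $W_i$, Vardi (1985) and Gill, Vardi and Wellner (1988) showed that an unrestricted $F$ is identifiable exactly when the samples cover its support and are connected through overlaps. Under these conditions, Wu (2000) developed local polynomial estimators of $m$ that converge at the rates of Stone (1980). He also concluded (Section 2.4) that $m$ cannot be estimated in Jewell's design when the stratum probabilities are unknown.

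Methods that need less knowledge of the selection impose other structure. Imbens and Lancaster (1996) used a parametric conditional distribution, Gilbert, Lele and Vardi (1999) overlapping samples with parametric weights, and Breunig, Mammen and Simoni (2018) an instrument. Chen, Lin, Yao and Zhou (2017) studied a linear transformation model, and Kouridakis, Mehrotra, Kalavasis and Caramanis (2026) a normal linear model with unknown truncation. Zhang, Zhang, Huang, Schölkopf and Glymour (2016) obtained identification results for errors that are independent of the covariate.

In this article we use an assumption that local polynomial regression already makes: $m$ is smooth, while the weights and the error distribution need not be. Wu (2000) found that jumps in the weights alter the optimal kernel. We show that they also carry information. A wrong reweighting of the data mixes the stratum boundaries and the error distribution into the regression function, which inherits their roughness. The right reweighting can therefore be recognized as the one that gives a smooth curve.

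When finitely many constants are unknown, we find the minimax rates under a quantitative roughness condition (Theorems 3.1 and 3.2). They have an elbow at $\beta-\alpha=\kappa/2$. We verify the condition for strata whose cut points jump in a nondegenerate way, and for Jewell's design with analytic errors and a rough scale. We then let the whole function $w(y)$ be unknown. It is identified at analytic location-scale populations with a nowhere smooth scale and nonconstant $m$ (Theorem 4.1). For normal errors and a sufficiently rough self-similar scale, the estimator is equivalent to the one that knows the weight, under the conditions of Theorem 4.2. Some roughness is needed, since identification fails when the scale is as smooth as $m$. To our knowledge these are the first rates for (1.1) and (1.2) in which overlap is replaced by the smoothness of $m$.

The principle is related to identification through heteroscedasticity (Rigobon (2003), Lewbel (2012)), to regression discontinuity (Hahn, Todd and van der Klaauw (2001)) and to common features of time series (Engle and Kozicki (1993)). Our criterion multiplies estimates from independent subsamples, as in Angrist and Krueger (1995). The elbow is akin to those for quadratic functionals (Bickel and Ritov (1988)) and for many weak instruments (Chao and Swanson (2005)).

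Section 2 defines the estimators. Section 3 treats finitely many unknown constants and Section 4 an unknown weight function. Section 5 compares the results with the case of known weights. Proofs are in the appendices.

## 2. Estimation Methods

### 2.1. Reweighting the pooled sample

Put $\lambda_i=n_i/N$, $\bar G=\sum_i\lambda_iG_i$ and $J_0=(\sum_i\lambda_iw_i/W_i)^{-1}$, so that $F=J_0\bar G$. Let $p$ be the largest integer smaller than $\beta>0$. A function is in $C^\beta$ if its derivatives of order $p$ are Hölder of order $\beta-p$. Let $\mathcal P$ be the polynomials of degree at most $p$ on $R^d$, with monomial basis $\mathbf z=(z_1,\dots,z_q)^T$, $z_1=1$. We assume the following throughout, except in Theorem 4.1.

**C1:** (a) $m\in C^\beta$, with Hölder constant at most $L$.

(b) $\mathbf X$ has a density with $B^{-1}\le f_{\mathbf X}\le B$, and $E(Y^2|\mathbf X)\le B$.

(c) $B^{-1}\le J_0\le B$, and $\lambda_i\ge B^{-1}$ for all $i$.

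A *candidate* is a measurable function $J(y,\mathbf x)$ with values in $[B^{-1},B]$. The measure $J\bar G$ has a covariate density $g_J\in[B^{-3},B^3]$ and a regression function $m_J$. In particular $m_{J_0}=m$.

Let $K$ be a bounded, non-negative, compactly supported kernel that is bounded away from zero near the origin, and let $b=N^{-1/(2\beta+d)}$. Define $\hat m_J(\mathbf x_0)=\hat P(\mathbf x_0)$, where $\hat P\in\mathcal P$ minimizes

$$\sum_{i,j}\left[Y_{ij}-P(\mathbf X_{ij})\right]^2J(Y_{ij},\mathbf X_{ij})\,K\!\left(\frac{\mathbf X_{ij}-\mathbf x_0}{b}\right). \tag{2.1}$$

For $J=J_0$ this is the estimator of Wu (2000) with known $W_i$. It remains to choose $J$ from the data.

### 2.2. A measure of roughness

Fix an odd integer $M\ge\max(3,4dp^2)$. A cube is divided into $M^d$ equal subcubes, called its *cells*. The *scales* are the numbers $h=M^{-j}$, $j\ge j_0$. All cubes are parallel to the axes.

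**C2:** For each scale $h$ we are given a family $\mathcal A_h$ of $\nu_h$ nonoverlapping cubes of side $h$ in $[0,1]^d$. For some $0\le\kappa\le d$, $B^{-1}h^{-\kappa}\le\nu_h\le Bh^{-\kappa}$. Each cube of $\mathcal A_{h/M}$ is a cell of a cube of $\mathcal A_h$.

The family specifies where roughness is sought. The *full grid* has $\kappa=d$. The *hyperplane family* has $\kappa=d-1$: its cubes are bisected by one of finitely many hyperplanes $x^{(1)}=\text{constant}$, and follow the grid in the other coordinates.

For a function $u$ and a positive weight $g$ on a cube $A$, define the seminorm

$$[u]_{A,g}^2=\min_{P\in\mathcal P}\ M^{-d}\sum_{D}\left(\frac1{|D|}\int_D(u-P)\,g\,d\mathbf x\right)^2, \tag{2.2}$$

where $D$ runs over the cells of $A$. The roughness of a candidate at scale $h$ is given by

$$\rho_h^2(J)=\nu_h^{-1}\sum_{A\in\mathcal A_h}[m_J]^2_{A,g_J}. \tag{2.3}$$

Taylor's theorem gives $\rho_h(J_0)\le Ch^\beta$. Here and below, $c$ and $C$ are positive constants that do not depend on $N$, $h$ or $J$.

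### 2.3. An unbiased criterion

The density $g_J$ is not assumed smooth, and a plug-in estimate of (2.3) is biased. Determinants deal with both difficulties. Let $\mathbf x_A$ be the lower corner of $A$. Let $\mathbf V_A(J)$ be the $M^d\times(q+1)$ matrix whose row for the cell $D$ is

$$\frac1{|D|}\int_{R\times D}\left(\mathbf z^T\!\left(\frac{\mathbf x-\mathbf x_A}h\right),\ y\right)J\,d\bar G. \tag{2.4}$$

By Lemma A.1, $\det(\mathbf V_A^T\mathbf V_A)$ is within constant factors of $[m_J]^2_{A,g_J}$.

Put $n=N/(4q+4)$. Form $2q+2$ subsamples, each taking an independent Poisson$(n\lambda_i)$ number of unused observations from the $i$th sample. The data are exhausted with probability at most $Ce^{-cn}$, and the estimators may then be defined arbitrarily. Apart from this event, the subsamples are independent Poisson processes with intensity $n\bar G$.

Construct two estimates $\hat{\mathbf V}^{(1)}_A(J)$ and $\hat{\mathbf V}^{(2)}_A(J)$ by replacing $\bar G$ in (2.4) with $n^{-1}$ times the counting measure of a subsample. Use a different subsample for each of the $2q+2$ columns. The criterion is

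$$\hat Q_h(J)=\nu_h^{-1}\sum_{A\in\mathcal A_h}\det\left(\hat{\mathbf V}_A^{(1)}(J)^T\,\hat{\mathbf V}_A^{(2)}(J)\right). \tag{2.5}$$

We minimize (2.5) over a class of candidates and insert the minimizer into (2.1).

### 2.4. Finitely many unknown constants and stratified sampling

In Section 3 the candidates are

$$J_\theta=\theta^T\mathbf t(y,\mathbf x),\qquad\theta\in\Theta. \tag{2.6}$$

Here $\Theta\subset R^k$ is compact, $\mathbf t$ is known, $|\theta|\le B$, $|\mathbf t|\le B$, and $J_0=J_{\theta_0}$ for some $\theta_0\in\Theta$. We write $\theta$ for $J_\theta$ in arguments and subscripts.

For stratified sampling, let $w_i$ be the indicator of $S_i=\{y_{i-1}(\mathbf x)\le y<y_i(\mathbf x)\}$, where $-\infty=y_0<y_1<\dots<y_s=\infty$. Then (2.6) holds with

$$t_i=\lambda_i^{-1}1_{S_i},\qquad\theta_{0i}=F(S_i),\qquad\Theta=\Big\{\theta:\ \sum_i\theta_i=1,\ \theta_i\ge B^{-1}\Big\}. \tag{2.7}$$

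Jewell's design is the case of constant cut points.

## 3. Asymptotic Properties with Unknown Constants

### 3.1. Minimax rates

The next condition says that a wrong parameter leaves roughness of order $\alpha$. It resembles the self-similarity conditions used for adaptive confidence bands (Giné and Nickl (2010)).

**C3:** For some $0\le\alpha<\beta$ and $a>0$, and for all scales $h$ and all $\theta\in\Theta$,

$$\rho_h(\theta)\ge a\,h^\alpha|\theta-\theta_0|-a^{-1}h^\beta .$$

Define

$$\gamma=\max\left(2\beta+d-\kappa,\ \alpha+\beta+d-\frac\kappa2\right),\qquad r_N=N^{-(\beta-\alpha)/\gamma}. \tag{3.1}$$

**Theorem 3.1.** *Suppose that* (2.6) *and* C1–C3 *hold, and that $\alpha+\beta\ge\kappa/2$. Let $h$ be the smallest scale with $h\ge n^{-1/\gamma}$, and let $\hat\theta$ minimize $\hat Q_h$ over $\Theta$. Then, for large $N$ and uniformly over the populations satisfying these conditions,*

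$$E|\hat\theta-\theta_0|^2\le Cr_N^2, \tag{3.2}$$

*and for each $\mathbf x_0\in[0,1]^d$,*

$$\hat m_{\hat\theta}(\mathbf x_0)-\hat m_{\theta_0}(\mathbf x_0)=O_p(r_N),\qquad \hat m_{\hat\theta}(\mathbf x_0)-m(\mathbf x_0)=O_p\big(r_N+N^{-\beta/(2\beta+d)}\big). \tag{3.3}$$

**Proof.** See Appendix A.

**Theorem 3.2.** *Consider Jewell's design with $s\ge2$ fixed strata and a family satisfying* C2. *Let $0<\alpha<\beta$, or let $\alpha=0$ with the hyperplane family. Let $\mathcal F$ be the class of populations satisfying* C1 *and* C3 *with $\theta_0\in\Theta$. If $M$ and $B$ are sufficiently large and $a$ is sufficiently small, there is a $c>0$ such that, for all large $N$,*

$$\inf_{\tilde\theta}\sup_{\mathcal F}P\big(|\tilde\theta-\theta_0|\ge cr_N\big)\ge\tfrac14,$$

$$\inf_{\tilde m}\sup_{\mathcal F}P\Big(|\tilde m-m(\mathbf x_0)|\ge c\big(r_N+N^{-\beta/(2\beta+d)}\big)\Big)\ge\tfrac14 .$$

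*The infima are over all estimators.*

**Proof.** See Appendix B.

**Remark 3.1.** The error of $\hat\theta$ at scale $h$ has three parts, of orders

$$h^{\beta-\alpha},\qquad (Nh^{d-\kappa+2\alpha})^{-1/2},\qquad (Nh^{d-\kappa/2+2\alpha})^{-1}.$$

The first arises because $m$ is not exactly a polynomial. The second would be present even if the rough pattern were known. The third is the price of learning that pattern. It exceeds the second at the optimal scale when $\beta-\alpha<\kappa/2$, because the pattern is then too faint to be seen in any one cube.

**Remark 3.2.** The upper bounds extend to any disconnected system of known weights satisfying C1–C3. Let $S_1,\dots,S_k$ be the supports of its connected components and $\theta_{0l}=F(S_l)$. Then (2.6) holds with $t_l=1_{S_l}/\sum_i(\lambda_iw_i/U_i)$, where $i$ runs over the $l$th component and $U_i=W_i/\theta_{0l}$. For fixed $F$ and convergent $\lambda_i$, Vardi's equations estimate the $U_i$ at the rate $N^{-1/2}$ (Gill, Vardi and Wellner (1988)). Compute these estimates from half of the data and (2.5) from the other half. The vector $\Delta(\theta)$ of Appendix A then changes uniformly by $O_p(N^{-1/2})$, which is $O_p(h^\beta)$ since $\gamma\ge2\beta$. The same proof gives $\hat\theta-\theta_0=O_p(r_N)$ and (3.3).

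### 3.2. Confidence sets and unknown roughness

One may not know $\alpha$, or whether C3 holds at all. Let $\hat\Theta$ be the set of $\theta\in\Theta$ such that

$$\hat Q_h(\theta)-\hat Q_h(\theta')\le(\log N)^2\left(h^{2\beta}+\frac1{nh^d\nu_h}\right)+\frac{\log N}{nh^d\nu_h^{1/2}}\,|\theta-\theta'|$$

for all $\theta'\in\Theta$ and all scales with $nh^d\ge1$.

**Theorem 3.3.** *Under* (2.6), C1 *and* C2 *alone, and for large $N$, there is an event of probability at least $1-C/\log N$ on which $\theta_0\in\hat\Theta$. If* C3 *also holds for some $\alpha\ge\kappa/2-\beta$, then on the same event every $\theta\in\hat\Theta$ satisfies $|\theta-\theta_0|\le Cr_N\log N$.*

**Proof.** See Appendix A.

### 3.3. Two sources of roughness

The first source is the design. In (2.7), let the cut points be step functions of $x^{(1)}$, as with thresholds that differ between age bands, and let no two of them jump at the same place. Let $\Gamma_l$ be the union of the hyperplanes on which $y_l$ jumps. For $\mathbf x\in\Gamma_l$, let $I_{\mathbf x}$ be the interval between the two values of $y_l$, and put

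$$\bar y_{\mathbf x}=E(Y|Y\in I_{\mathbf x},\mathbf X=\mathbf x),\qquad \ell_{\mathbf x}(\tau)=\sum_{i=1}^s\tau_i\,E\left[(\bar y_{\mathbf x}-Y)1_{S_i}1_{[Y\notin I_{\mathbf x}]}\,\middle|\,\mathbf X=\mathbf x\right].$$

**Theorem 3.4.** *Suppose that the conditional density $f(y|\mathbf x)$ is positive and that $\mathbf x\mapsto(1+|y|)f(y|\mathbf x)$ is continuous in $L^1(dy)$. Suppose that for each $1\le l<s$ and each $\tau\in(0,\infty)^s$ there is an $\mathbf x\in\Gamma_l$ with $\ell_{\mathbf x}(\tau)\ne0$. If $M>24dp^2$, then* C3 *holds with $\alpha=0$ for the hyperplane family of $\bigcup_l\Gamma_l$.*

For two strata, $\ell_{\mathbf x}$ vanishes at exactly one positive ratio $\tau_2/\tau_1$. The hypothesis then says only that this ratio is not the same at all points of $\Gamma_1$. When $d=1$ it requires at least two jumps.

The second source is the noise. We use the following conditions.

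**C4:** $\epsilon=\sigma(\mathbf X)e$, where $\sigma$ is positive and continuous, and $e$ is independent of $\mathbf X$ with mean zero and variance one. For some $c>0$, the density $\varphi$ of $e$ extends holomorphically to $\{|\mathrm{Im}\,z|<c(1+|\mathrm{Re}\,z|)\}$ and satisfies $|\varphi(z)|\le C(1+|z|)^{-3-c}$ there.

**C5:** For some $0<\alpha<\min(1,\beta)$, the oscillation of $\sigma$ on every cube of side $r$ in $[0,1]^d$ lies between $B^{-1}r^\alpha$ and $Br^\alpha$.

Condition C4 covers normal and logistic errors, finite normal mixtures, and Student errors with more than two degrees of freedom. Weierstrass functions with a large base satisfy the bounds in C5 (Falconer (2003, Example 11.3)).

**Theorem 3.5.** *In Jewell's design, suppose that* C4 *and* C5 *hold and that $m$ is not constant. If $M$ is sufficiently large, depending on $(d,p,\alpha,B)$, then* C3 *holds for the full grid with the $\alpha$ of* C5.

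**Proof of Theorems 3.4 and 3.5.** See Appendix C.

## 4. Unknown Weight Functions

### 4.1. Identifiability

Call a function of $y$ *admissible* if it is measurable and bounded away from zero and infinity. Several samples with weights depending on $y$ alone are covered by pooling them.

**Theorem 4.1.** *Let $F$ satisfy* C4*, with $f_{\mathbf X}>0$ and a nonconstant $m\in C^\beta$. Let $w$ be admissible.*

(a) *Suppose that $\sigma$ is not $C^\beta$ on any ball. Let $F'$ be any population whose regression function is in $C^\beta$, and let $w'$ be admissible. If $(F',w')$ and $(F,w)$ give the same biased distribution* (1.2)*, then $F'=F$ and $w'/w$ is almost everywhere constant.*

(b) *If $\sigma\in C^\beta$, then every admissible $w'$ gives the same biased distribution with some $F'$ whose regression function is in $C^\beta$, and $m$ is not identified.*

**Proof.** See Appendix C.

The competitor $F'$ in (a) need not be a location-scale model. The hypothesis on $\sigma$ holds almost surely if, for example, $\log\sigma$ is a fractional Brownian motion with index smaller than $\beta$.

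### 4.2. Estimation

Suppose that the $w_i$ depend on $y$ alone and that $J_0$ has total variation at most $B$. Nothing else is known about them beyond C1. Let $H$ be the logistic distribution and $k$ the power of two in $[N,2N)$. Divide $R$ into $k$ intervals of equal $H$-probability. Let $\mathcal J_N$ be the set of candidates that are constant on these intervals and have total variation at most $B$.

Compute (2.5) on the full grid from the first $\lceil n_i/\log N\rceil$ observations of each sample, with $n=N/\{(4q+4)\log N\}$. Take the smallest scale $h\ge n^{-2/(4\beta+d)}$, and let $\hat J$ minimize $\hat Q_h$ over $\mathcal J_N$. Compute $\hat m_{\hat J}$ and $\hat m_{J_0}$ from the remaining observations.

**Theorem 4.2.** *Suppose that* C4 *holds with normal $e$, that* C5 *holds, that $\beta>1$ and $\beta\ge d/4$, and that $M$ is as in Theorem* 3.5. *Let $\mathbf x_0$ be an interior point with $\nabla m(\mathbf x_0)\ne0$. Then, for every $\varepsilon>0$,*

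$$\hat m_{\hat J}(\mathbf x_0)-\hat m_{J_0}(\mathbf x_0)=o_p\big(N^{-\beta/(2\beta+d)}\big)+O_p\big(N^{-2(\beta-\alpha)/(4\beta+d)+\varepsilon}\big). \tag{4.1}$$

*In particular, if $\alpha<\beta d/(4\beta+2d)$, the difference is $o_p(N^{-\beta/(2\beta+d)})$.*

**Proof.** See Appendix D.

**Remark 4.1.** The estimator uses neither normality nor the location-scale form. These enter only in the proof that a candidate with small roughness has a small bias. Normality alone would not give a well-conditioned problem, since multiplying the weight by $e^{cy}$ shifts a normal mean by $c\sigma^2$ and leaves it normal.

## 5. Comparison with Known Weights

If the difference in (3.3) or (4.1) is $o_p(N^{-\beta/(2\beta+d)})$, every limit law at that scale for the estimator with known weights, including those of Wu (2000), holds also for ours.

For jumping cut points and $\beta\ge(d-1)/2$, we have $r_N=N^{-\beta/(2\beta+1)}$. Disjoint strata with unknown probabilities therefore keep the usual rate when $d=1$, and lose nothing to first order when $d\ge2$.

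For the full grid and $\beta-\alpha\ge d/2$, we have $r_N=N^{-(\beta-\alpha)/(2\beta)}$. Nothing is lost to first order if $\alpha<\beta d/(2\beta+d)$. If $\alpha$ exceeds this value, Theorem 3.2 shows that every estimator is slower than $N^{-\beta/(2\beta+d)}$ over $\mathcal F$. For local linear fitting with $d=1$ and $\beta=2$, the threshold is $\alpha=2/5$, and $\alpha=1/2$ gives the minimax rate $N^{-3/8}$. In the same case, Theorem 4.2 gives equivalence with a completely unknown weight when $\alpha<1/5$.

Three matters are left open. We have no matching upper bound when $\alpha+\beta<\kappa/2$. We do not claim that the second term of (4.1) is optimal. We also do not address the computation of the minimum over $\mathcal J_N$, which is not a convex problem.

## Appendix A

Let $\Delta_A(J)$ be the vector of $(q+1)\times(q+1)$ minors of $\mathbf V_A(J)$, and put $\Delta(J)=(\Delta_A(J))_{A\in\mathcal A_h}$. Such arrays carry the inner product $\langle u,u'\rangle=\nu_h^{-1}\sum_Au_A^Tu'_A$, with norm $\|\cdot\|$. Write the minors of $\hat{\mathbf V}^{(l)}$ as $\Delta+\xi^{(l)}$. By the Cauchy–Binet formula,

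$$\hat Q_h=\|\Delta\|^2+\langle\Delta,\xi^{(1)}+\xi^{(2)}\rangle+\langle\xi^{(1)},\xi^{(2)}\rangle. \tag{A.1}$$

**Lemma A.1.** (a) *For every candidate, $c\rho_h(J)\le\|\Delta(J)\|\le C\rho_h(J)$.*

(b) *Let $B^{-3}\le g\le B^3$ on a cube $A$ of side $h$. Suppose that two cells lie in a common cube of side $\eta h$, $\eta\le1$, and that the $g$-weighted averages of $u$ over them differ by $\delta$. Then $[u]_{A,g}\ge c(\delta-4dp^2\eta\,\mathrm{osc}_Au)$.*

**Proof.** Let $P\in\mathcal P$ and $S=\sup_A|P|$. By Markov's inequality for polynomials, $P$ varies by at most $2dp^2\eta S$ on the part of $A$ inside a cube of side $\eta h$. Since $M\ge4dp^2$, there is a cell on which $P$ has constant sign and $|P|\ge S/2$.

The singular values of the first $q$ columns of $\mathbf V_A(J)$ therefore lie in $[c,C]$. Now $|\Delta_A|$ is the volume spanned by these columns, multiplied by the distance of the last column from their span. That distance is $M^{d/2}[m_J]_{A,g_J}$, which proves (a).

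For (b), subtract a constant so that $|u|\le\mathrm{osc}_Au$. Let $P$ attain the minimum in (2.2), and let $\delta'$ be the largest absolute weighted cell average of $u-P$. Then $\delta'\le C[u]_{A,g}$ and $S\le2(\delta'+\mathrm{osc}_Au)$. The claim follows from $\delta\le2\delta'+2dp^2\eta S$. ∎

The next lemma has constants that do not depend on $k$, so it serves both Sections 3 and 4. Put $v_h=(nh^d)^{-1}$.

**Lemma A.2.** *Let $|\mathbf t|\le\Lambda$ with $\Lambda\ge1$, and let $v_h\le1$. Let $\Pi$ be the projection onto a nonrandom space $\mathcal L$ of arrays. There is a random variable $Z$ with $EZ^2\le C\Lambda^C$ such that, for all $|\theta|,|\theta'|\le\Lambda$,*

$$\|\xi^{(1)}(\theta)+\xi^{(2)}(\theta)\|\le Z,\qquad\|\Pi(\xi^{(1)}(\theta)+\xi^{(2)}(\theta))\|\le Z\,(v_h\dim\mathcal L/\nu_h)^{1/2},$$

$$\left|\langle\xi^{(1)}(\theta),\xi^{(2)}(\theta)\rangle-\langle\xi^{(1)}(\theta'),\xi^{(2)}(\theta')\rangle\right|\le Zv_h\nu_h^{-1/2}|\theta-\theta'| .$$

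**Proof.** We use Frobenius norms. The $j$th column of $\hat{\mathbf V}^{(l)}_A(\theta)$ is $\mathbf T_j\theta$, where $\mathbf T_1,\dots,\mathbf T_{q+1}$ are independent $M^d\times k$ matrices. By C1 and the variance formula for Poisson sums, $|E\mathbf T_j|\le C\Lambda$ and $E|\mathbf T_j-E\mathbf T_j|^2\le C\Lambda^2v_h$. Hence

$$E\Big|\bigotimes_j\mathbf T_j-\bigotimes_jE\mathbf T_j\Big|^2=\prod_jE|\mathbf T_j|^2-\prod_j|E\mathbf T_j|^2\le C\Lambda^{2q+2}v_h .$$

Minors are multilinear in the columns. So $\xi^{(l)}_A(\theta)=\Xi_A^{(l)}\theta^{\otimes(q+1)}$, where the random matrices $\Xi^{(l)}_A$ have mean zero and $E|\Xi^{(l)}_A|^2\le C\Lambda^{2q+2}v_h$. They are independent over $A$ and $l$. For an array $u$ of norm one, this gives

$$E\Big|\nu_h^{-1}\sum_Au_A^T\Xi_A^{(l)}\Big|^2\le\frac{C\Lambda^Cv_h}{\nu_h},\qquad E\Big|\nu_h^{-1}\sum_A\Xi_A^{(1)T}\Xi_A^{(2)}\Big|^2\le\frac{C\Lambda^Cv_h^2}{\nu_h}.$$

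Sum the first bound over an orthonormal basis of $\mathcal L$. The lemma follows because $\theta\mapsto\theta^{\otimes(q+1)}$ is bounded and Lipschitz on the ball, with constants $C\Lambda^C$. ∎

**Proof of Theorem 3.1.** Take for $\mathcal L$ the span of the $\Delta(\theta)$. Its dimension is at most $k^{q+1}$, which we absorb into $Z$. The middle term of (A.1) is at most $\frac12\|\Delta\|^2+\frac12Z^2v_h/\nu_h$ in absolute value. Also $\|\Delta(\theta_0)\|\le Ch^\beta$. Thus, at any scale with $v_h\le1$ and for all $\theta\in\Theta$,

$$\hat Q_h(\theta)-\hat Q_h(\theta_0)\ge\tfrac12\|\Delta(\theta)\|^2-Ch^{2\beta}-Z^2\frac{v_h}{\nu_h}-Z\frac{v_h}{\nu_h^{1/2}}|\theta-\theta_0| . \tag{A.2}$$

By C3 and Lemma A.1(a),

$$\|\Delta(\theta)\|^2\ge ch^{2\alpha}|\theta-\theta_0|^2-Ch^{2\beta}. \tag{A.3}$$

The assumption $\alpha+\beta\ge\kappa/2$ gives $\gamma\ge d$, so $v_h\le1$ at the chosen scale. The two terms in the definition of $\gamma$ give $v_h/\nu_h\le Ch^{2\beta}$ and $v_h\nu_h^{-1/2}\le Ch^{\alpha+\beta}$. The left side of (A.2) is nonpositive at $\hat\theta$, and hence $|\hat\theta-\theta_0|\le C(1+Z)h^{\beta-\alpha}$. This proves (3.2).

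Let $P_0$ be the Taylor polynomial of $m$ at $\mathbf x_0$. The normal equations of (2.1) show that $\hat m_J(\mathbf x_0)-m(\mathbf x_0)$ is the first entry of $\mathbf S_J^{-1}\mathbf R_J$, where

$$\mathbf S_J=\frac1{Nb^d}\sum_{i,j}KJ\,\mathbf z\mathbf z^T,\qquad\mathbf R_J=\frac1{Nb^d}\sum_{i,j}KJ\,\mathbf z\,\{Y_{ij}-P_0(\mathbf X_{ij})\}. \tag{A.4}$$

Here $K$ and $\mathbf z$ are evaluated at $(\mathbf X_{ij}-\mathbf x_0)/b$.

The matrix $\mathbf S_J$ dominates $B^{-1}$ times the matrix with $J=1$. The latter has mean at least $c\mathbf I$ and entries of variance $O((Nb^d)^{-1})$. So $\mathbf S_J^{-1}=O_p(1)$ uniformly over candidates. The vector $\mathbf R_{J_0}$ has mean $O(b^\beta)$ and variance $O((Nb^d)^{-1})=O(b^{2\beta})$, so $\hat m_{\theta_0}(\mathbf x_0)-m(\mathbf x_0)=O_p(b^\beta)$. Finally, $\mathbf S_\theta$ and $\mathbf R_\theta$ are linear in $\theta$ with $O_p(1)$ coefficients. Hence $\theta\mapsto\hat m_\theta(\mathbf x_0)$ has an $O_p(1)$ Lipschitz constant, and (3.3) follows. ∎

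**Proof of Theorem 3.3.** There are $O(\log N)$ scales with $v_h\le1$. By Chebyshev's inequality, $Z\le\log N$ at all of them with probability at least $1-C/\log N$. On this event (A.2), which does not use C3, shows that $\theta_0\in\hat\Theta$. For $\theta\in\hat\Theta$, take $\theta'=\theta_0$ and the scale of Theorem 3.1. Then (A.2) and (A.3) give

$$h^{2\alpha}|\theta-\theta_0|^2\le C(\log N)^2h^{2\beta}+C(\log N)h^{\alpha+\beta}|\theta-\theta_0|,$$

which is the second assertion. ∎

## Appendix B

**Proof of Theorem 3.2.** *Step 1: a submodel.* Let $f_i$ be the uniform density on a bounded interval inside the $i$th stratum, with mean $\mu_i$. Let $\psi_i(y)$ be $y-\mu_i$ divided by the variance of $f_i$. For $\vartheta\in\Theta$ and a small function $\eta:[0,1]^d\to R^s$, consider the population with density

$$\sum_i\vartheta_if_i(y)\{1+\eta_i(\mathbf x)\psi_i(y)\}. \tag{B.1}$$

Its stratum probabilities are $\vartheta$. The $i$th sample has density $f_i(1+\eta_i\psi_i)$, so the law of the data depends only on $\eta$, and the covariates are uniform. Moreover $g_\theta=1$ and $m_\theta=\theta^T(\mu+\eta)$.

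*Step 2: a rough function.* Let $\mathcal E$ be the space of vectors in $R^s$ with zero sum. Choose a smooth $\chi:R^d\to\mathcal E$ with compact support in $(0,\frac14)\times(0,1)^{d-1}$ and $\int\chi=0$, such that $\mathbf u^T\chi\not\equiv0$ for every unit vector $\mathbf u\in\mathcal E$. Consider any function of the form

$$\zeta=\sum_{h'}h'^{\,\alpha}\sum_{A\in\mathcal A_{h'}}\pm\,\chi\!\left(\frac{\mathbf x-\mathbf x_A}{h'}\right), \tag{B.2}$$

where $h'$ runs over all scales. The sum over $h'\le h$ is bounded by $Ch^\alpha$. For $\alpha>0$ this is a geometric series. For $\alpha=0$ and the hyperplane family, the terms of scale $h'$ live at distances between $h'/4$ and $h'/2$ from the hyperplanes, so their supports are disjoint.

We claim that, for large $M$ and all choices of signs,

$$[\mathbf u^T\zeta]_{A,1}\ge ch^\alpha\qquad\text{for all scales }h,\ A\in\mathcal A_h\text{ and unit }\mathbf u\in\mathcal E. \tag{B.3}$$

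The terms of scale below $h$ integrate to zero on each cell of $A$. The terms of scale above $h$ are together within $C_\chi h^\alpha\sum_{l\ge1}M^{-l(\beta-\alpha)}$ of a polynomial on $A$, where $C_\chi$ does not depend on $M$.

It remains to consider the term of scale $h$. On the unit cube, the $L^2$ distance from $\mathbf u^T\chi$ to $\mathcal P$ is at least some $c_\chi>0$. Averaging over cells converges to the identity as $M\to\infty$, uniformly on the finite-dimensional span of $\mathcal P$ and the components of $\chi$. So this term has seminorm at least $c_\chi h^\alpha/2$ for large $M$, and (B.3) follows.

*Step 3: the hypotheses.* Now fix a scale $h\asymp N^{-1/\gamma}$ and put $\delta=c_0h^{\beta-\alpha}\asymp r_N$. With all signs positive, split (B.2) into $\zeta^{\rm lo}$, the sum over $h'>h$, and $\zeta^{\rm hi}$, the rest. By C2, $\zeta^{\rm hi}$ vanishes outside the cubes of $\mathcal A_h$. For signs $\omega=(\omega_A)_{A\in\mathcal A_h}$, let $\zeta^\omega=\omega_A\zeta^{\rm hi}$ on $A$, and zero elsewhere. Choose a unit $\mathbf u\in\mathcal E$ with $\mathbf u^T\mu>0$ and a small fixed $\varepsilon>0$. With $\mathbf 1=(1,\dots,1)^T$, define

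$$\vartheta^0=s^{-1}\mathbf 1,\qquad\eta^0=\varepsilon(\zeta^{\rm lo}+\zeta^\omega),$$

$$\vartheta^1=\vartheta^0+\delta\mathbf u,\qquad\eta^1=\eta^0-\varepsilon\delta(\mathbf u^T\zeta^\omega)\mathbf 1 .$$

The two regression functions are

$$m^0=\vartheta^{0T}\mu,\qquad m^1=m^0+\delta\,\mathbf u^T\mu+\varepsilon\delta\,\mathbf u^T\zeta^{\rm lo}.$$

Neither depends on $\omega$. For small $\varepsilon$ they differ by at least $c\delta$ at every point. The Hölder constant of $\zeta^{\rm lo}$ is at most $Ch^{\alpha-\beta}$, so C1 holds for small $c_0$ and large $B$. Under either hypothesis,

$$m_\theta-m=\text{constant}+\varepsilon(\theta-\vartheta)^T(\zeta^{\rm lo}+\zeta^\omega).$$

Hence (B.3) gives C3 for small $a$. All these populations belong to $\mathcal F$.

*Step 4: the case $\beta-\alpha\ge\kappa/2$.* Here $\gamma=2\beta+d-\kappa$. Take all $\omega_A=1$. The Kullback–Leibler divergence between the two laws of the data is at most

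$$CN\int|\eta^1-\eta^0|^2\le CN\delta^2h^{2\alpha+d-\kappa}\le Cc_0^2.$$

*Step 5: the case $\beta-\alpha<\kappa/2$.* Here $\gamma=\alpha+\beta+d-\kappa/2<d+2\alpha$, so $Nh^{d+2\alpha}\le C$. Give the $\omega_A$ independent symmetric priors, as in nonparametric testing (Ingster and Suslina (2003)). Condition on the covariates. The responses in different cubes are then independent under both mixtures, and those outside the cubes have the same law.

Suppose that the cube $A$ contains $n_A$ observations. Let $P_*$ be the law of their responses when $\eta=\varepsilon\zeta^{\rm lo}$. Under hypothesis $l\in\{0,1\}$, the mixture density with respect to $P_*$ is

$$L_l=\frac12\sum_{\omega=\pm1}\prod_{j=1}^{n_A}(1+\omega\,\pi_{lj}\phi_j).$$

Here $\phi_j=\psi_i/(1+\varepsilon\zeta_i^{\rm lo}\psi_i)$ is evaluated at the $j$th observation, $i$ being its sample. The $\phi_j$ are bounded, independent and centered under $P_*$. The numbers $\pi_{lj}$ satisfy $|\pi_{lj}\phi_j|\le\varrho$ and $|(\pi_{1j}-\pi_{0j})\phi_j|\le\delta\varrho$, where $\varrho=C\varepsilon h^\alpha\le\frac12$.

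The inequality between arithmetic and geometric means gives $L_0\ge(1-\varrho^2)^{n_A/2}\ge e^{-n_A\varrho^2}$. On expanding the products, the terms of odd degree cancel and the others are orthogonal under $P_*$. Therefore

$$E_*\frac{(L_1-L_0)^2}{L_0}\le e^{n_A\varrho^2}\delta^2\sum_{j\ge2}\binom{n_A}{j}j^2\varrho^{2j}\le2\delta^2\varrho^4\,n_A(n_A-1)\,e^{2n_A\varrho^2}.$$

The count $n_A$ is binomial$(N,h^d)$, and $Nh^d\varrho^2\le C$. So the right side has expectation at most $C\delta^2(Nh^{d+2\alpha})^2$. Bounding each conditional divergence by this chi-square distance and summing over the cubes, the divergence between the mixtures is at most

$$C\delta^2h^{-\kappa}(Nh^{d+2\alpha})^2=Cc_0^2N^2h^{2\gamma}\le Cc_0^2.$$

*Step 6: conclusion.* In both cases, Pinsker's inequality makes the total variation distance at most $\frac12$ for small $c_0$. Every test between the hypotheses then has an error probability of at least $\frac14$. This gives the bound $cr_N$ for both $\theta_0$ and $m(\mathbf x_0)$.

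Finally, compare $(\vartheta^0,\eta^0)$ with $(\vartheta^0,\ \eta^0+c_0b^\beta\chi_0((\mathbf x-\mathbf x_0)/b)\mathbf 1)$, where $\chi_0$ is a smooth bump with $\chi_0(0)=1$. The functions $m_\theta-m$ are unchanged, so both populations are in $\mathcal F$. The divergence is at most $Cc_0^2Nb^{2\beta+d}=Cc_0^2$. This gives the bound $cb^\beta$ for $m(\mathbf x_0)$. ∎

## Appendix C

**Proof of Theorem 3.4.** Put $\tau_i=\theta_i/\theta_{0i}$, and let $\tau$ also denote the function equal to $\tau_i$ on $S_i$. Then

$$m_\theta(\mathbf x)-m(\mathbf x)=\frac{E[(Y-m)(\tau-1)|\mathbf x]}{E[\tau|\mathbf x]} .$$

Let $A\in\mathcal A_h$ and $\mathbf x\in A\cap\Gamma_l$. By the continuity assumption, this function differs on $A$ from a step function across $\Gamma_l$ by $o(1)|\theta-\theta_0|$, uniformly as $h\to0$. The height of the step is the jump of $m_\theta$ at $\mathbf x$.

Crossing $\Gamma_l$ changes the weight of $I_{\mathbf x}$ between $\tau_l$ and $\tau_{l+1}$, and changes nothing else. Subtracting the two weighted means shows that the jump has absolute value

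$$\frac{|\tau_{l+1}-\tau_l|\ P(Y\in I_{\mathbf x}|\mathbf x)\ |\ell_{\mathbf x}(\tau)|}{E[\tau|\mathbf x+]\,E[\tau|\mathbf x-]},$$

where $\mathbf x\pm$ denote the one-sided limits. By continuity and compactness, the average of $\ell_{\mathbf x}^2(\tau)$ over $\Gamma_l$ is bounded below on $\Theta$. The mean squared jump over $\bigcup_l\Gamma_l$ is thus at least $c\sum_l(\tau_{l+1}-\tau_l)^2$. This is at least $c|\theta-\theta_0|^2$, because $\sum_i\theta_{0i}\tau_i=1$.

Apply Lemma A.1(b), with $\eta=3/M$, to the two cells on either side of a central cell. It shows that a unit step has seminorm at least $c$. Minkowski's inequality now gives $\rho_h(\theta)\ge(c-o(1))|\theta-\theta_0|-Ch^\beta$. This is C3 at small scales. At the finitely many other scales C3 is trivial for small $a$. ∎

In what follows, $\partial_\sigma$ denotes the derivative in the second argument of a function of location and scale.

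**Lemma C.1.** *On a cube, let $m\in C^\beta$, and let $\sigma$ be continuous and not $C^\beta$ on any ball. Let $\Psi$ be real analytic on $R\times I$, where the open interval $I$ contains the range of $\sigma$. If $\Psi(m,\sigma)$ is in $C^\beta$, then $\Psi(m(\mathbf x),\cdot)$ is constant for every $\mathbf x$.*

**Proof.** Suppose that $\partial_\sigma\Psi(m,\sigma)\ne0$ at an interior point. By the inverse function theorem, $\sigma$ is near that point an analytic function of $m$ and $\Psi(m,\sigma)$. It is then $C^\beta$ on a ball, a contradiction. So $\partial_\sigma\Psi(m,\sigma)\equiv0$. The zero function is in $C^\beta$, so the argument applies in turn to $\partial_\sigma\Psi,\partial_\sigma^2\Psi,\dots$. All derivatives of $\Psi(m(\mathbf x),\cdot)$ vanish at $\sigma(\mathbf x)$, and analyticity completes the proof. ∎

Under C4, for a bounded measurable $\psi$ and an admissible $\tau$, define

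$$\Phi_{\psi,\tau}(\mu,\sigma)=\frac{\sigma E[e\,\psi(\mu+\sigma e)]}{E[\tau(\mu+\sigma e)]},\qquad\Phi_\tau=\Phi_{\tau,\tau}.$$

Write the expectations as integrals against $\sigma^{-1}\varphi((y-\mu)/\sigma)\,dy$. By C4 they extend holomorphically to a complex neighborhood of each point of $R\times(0,\infty)$, with bounds depending only on the suprema of $|\psi|$ and $\tau$. So $\Phi_{\psi,\tau}$ is real analytic. Its derivatives of each order are bounded on compact sets, uniformly when $\psi$, $\tau$ and $1/\tau$ are uniformly bounded.

The regression function of $\tau F$ is $m+\Phi_\tau(m,\sigma)$. In particular, when $J$ and $J_0$ depend only on $y$,

$$m_J=m+\Phi_\tau(m,\sigma),\qquad\tau=J/J_0. \tag{C.1}$$

**Lemma C.2.** *Let $m$ and $\sigma$ be as in Lemma* C.1*, with $m$ nonconstant, and let* C4 *hold. If $\Phi_{\psi,\tau}(m,\sigma)\in C^\beta$, or if $\partial_\sigma\Phi_{\psi,\tau}(m,\sigma)\equiv0$, then $\psi$ is almost everywhere constant.*

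**Proof.** Apply Lemma C.1 to $\Phi_{\psi,\tau}$ or to $\partial_\sigma\Phi_{\psi,\tau}$. In both cases $\Phi_{\psi,\tau}(m(\mathbf x),\cdot)$ is constant. The constant is zero, since $|\Phi_{\psi,\tau}(\mu,\sigma)|\le C\sigma$. The range of $m$ contains an interval, so $\Phi_{\psi,\tau}\equiv0$ by analyticity. For a smooth compactly supported $u$, it follows that

$$0=\int\psi(y)\,E\!\left[e\,\frac{u(y-\sigma e)-u(y)}{\sigma}\right]dy\ \longrightarrow\ -\int\psi u'\,dy\qquad(\sigma\to0).$$

The limit holds by dominated convergence, because $Ee^2=1$. Thus $\psi$ has zero distributional derivative. ∎

**Proof of Theorem 4.1.** The two biased distributions agree exactly when $F'=\tau F$ with $\tau$ proportional to $w/w'$. The regression function of $F'$ is then $m+\Phi_\tau(m,\sigma)$. Part (a) follows from Lemma C.2. If $\sigma\in C^\beta$, this function is in $C^\beta$ for every admissible $\tau$. It exceeds $m$ when $\tau$ is strictly increasing, which proves (b). ∎

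**Lemma C.3.** *Assume* C4 *and* C5*, and let $M$ be sufficiently large. Put $\alpha'=\min\{\alpha,\min(1,\beta)-\alpha\}$. In* (C.1)*, for every cube $A$ of side $h$ and every $\mathbf x\in A$,*

$$[m_J]_{A,g_J}\ge ch^\alpha\,|\partial_\sigma\Phi_\tau(m(\mathbf x),\sigma(\mathbf x))|-Ch^{\alpha+\alpha'}T_A-Ch^\beta,$$

*where $T_A$ bounds the first and second derivatives of $\Phi_\tau$ on the convex hull of $(m,\sigma)(A)$.*

**Proof.** By Taylor's theorem, on $A$ the function $\Phi_\tau(m,\sigma)$ is a constant, plus $\partial_\sigma\Phi_\tau(m(\mathbf x),\sigma(\mathbf x))$ times $\sigma$, plus $O(h^{\alpha+\alpha'}T_A)$. Also $[m]_{A,g_J}\le Ch^\beta$. It is therefore enough to show that $[\sigma]_{A,g_J}\ge ch^\alpha$.

A subcube of side $\eta h$ contains two points at which $\sigma$ differs by at least $B^{-1}(\eta h)^\alpha$. Applying Lemma A.1(b) to their cells gives

$$[\sigma]_{A,g_J}\ge ch^\alpha\left\{B^{-1}\eta^\alpha-2BM^{-\alpha}-4dp^2B(\eta+2/M)\right\}.$$

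Since $\alpha<1$, the braces are positive if we take first $\eta$ small and then $M$ large. ∎

**Proof of Theorem 3.5.** Write $\theta-\theta_0=|\theta-\theta_0|\mathbf u$, where $\mathbf u$ is a unit vector with zero sum. Put $\tau=J_\theta/J_0$ and $\psi=\sum_iu_i1_{S_i}/\theta_{0i}$. Then $\tau=1+|\theta-\theta_0|\psi$, so $\Phi_\tau=|\theta-\theta_0|\,\Phi_{\psi,\tau}$.

The function $\psi$ is not constant. By Lemma C.2, the $L^2(d\mathbf x)$ norm of $\partial_\sigma\Phi_{\psi,\tau}(m,\sigma)$ is positive for every pair $(\theta,\mathbf u)$. This norm is continuous on a compact set of pairs, so it is bounded below. Lemma C.3 and Minkowski's inequality give

$$\rho_h(\theta)\ge(c-Ch^{\alpha'})h^\alpha|\theta-\theta_0|-Ch^\beta,$$

which implies C3. ∎

## Appendix D

Throughout this appendix the assumptions of Theorem 4.2 hold. Choose a closed cube $U$ that is a union of grid cubes, contains $\mathbf x_0$ in its interior, and on which one partial derivative of $m$ does not vanish. The oscillation of $m$ on every subcube of $U$ of side $r$ then lies in $[cr,Cr]$. Let $\Sigma=\{(m(\mathbf x),\sigma(\mathbf x)):\mathbf x\in U\}$, and write $|\Psi|_\Sigma=\sup_\Sigma|\Psi|$.

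The first lemma is a Markov-type inequality for the rough set $\Sigma$, in the spirit of Jonsson and Wallin (1984).

**Lemma D.1.** *Let $\Psi$ be $\Phi_\tau$ or $\partial_\sigma\Phi_\tau$, with $B^{-2}\le\tau\le B^2$. For every $\varepsilon>0$ and all small $h$, the derivatives of $\Psi$ of order at most two are bounded by $C_\varepsilon h^{-\varepsilon}(|\Psi|_\Sigma+h^\beta)$ at all points within distance $h^{\varepsilon/2}$ of $\Sigma$.*

**Proof.** Let $A\subset U$ be a cube of side $r$, and let $\mathbf x\in A$. Map $A$ onto the unit cube, and put $\tilde m=(m-m(\mathbf x))/r$ and $\tilde\sigma=(\sigma-\sigma(\mathbf x))/r^\alpha$. These functions are uniformly bounded and obey the same two-sided oscillation bounds as $m$ and $\sigma$. By the Arzelà–Ascoli theorem, the pairs with these properties form a compact set in the uniform norm.

For any pair in this set, $\tilde m$ is Lipschitz and nonconstant, while $\tilde\sigma$ is nowhere Lipschitz. By Lemma C.1 with $\beta=1$, no nonzero polynomial $P$ satisfies $P(\tilde m,\tilde\sigma)\equiv0$. By compactness, the coefficients of any polynomial of degree at most $j$ are therefore bounded by $C_j\sup|P(\tilde m,\tilde\sigma)|$.

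Apply this to the Taylor polynomial of $\Psi$ of degree $j$ at $(m(\mathbf x),\sigma(\mathbf x))$, written in the rescaled variables. Its coefficients are at most $C_j(|\Psi|_\Sigma+r^{\alpha(j+1)})$. Within distance $r$ of that point, the derivatives of $\Psi$ of order at most two are then bounded by

$$C_jr^{-2}\big(|\Psi|_\Sigma+r^{\alpha(j+1)}\big)+C_jr^{j-1}.$$

Take $r=h^{\varepsilon/2}$ and $j$ large. ∎

**Lemma D.2.** *For every $\varepsilon>0$, all small scales $h$ and all candidates $J$ depending only on $y$,*

$$\sup_U|m_J-m|\le C_\varepsilon h^{-\alpha-\varepsilon}\{\rho_h(J)+h^\beta\}.$$

**Proof.** Write $\Phi=\Phi_\tau$ as in (C.1), and put $E_1=|\partial_\sigma\Phi|_\Sigma$. Let $\varepsilon$ be small. We first bound $|\Phi|_\Sigma$ by $E_1$.

Use the variance $v=\sigma^2$ as second variable, and let $u(\mu,v)=E\tau(\mu+\sqrt v\,e)$. For normal errors, $\Phi=v\,\partial_\mu\log u$ and $u_v=u_{\mu\mu}/2$, where subscripts denote derivatives. Hence

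$$\Phi_v-\tfrac12\Phi_{\mu\mu}=v^{-1}\Phi(1+\Phi_\mu).$$

Differentiating in $v$ and rearranging gives

$$\Phi\,(1+\Phi_\mu)=v\{\Phi_v(1+\Phi_\mu)+\Phi\,\Phi_{v\mu}\}-v^2\{\Phi_{vv}-\tfrac12\Phi_{v\mu\mu}\}. \tag{D.1}$$

The factor $1+\Phi_\mu$ is the variance of the $\tau$-weighted normal law divided by $v$, so it is at least $B^{-4}$. Every term on the right of (D.1) is a bounded multiple of $\Phi_v$ or of one of its derivatives of order at most two. Lemma D.1, applied to $\partial_\sigma\Phi=2\sigma\Phi_v$, therefore gives

$$\sup_U|m_J-m|=|\Phi|_\Sigma\le Ch^{-\varepsilon}(E_1+h^\beta). \tag{D.2}$$

We may assume $E_1>h^\beta$. By (D.2) and Lemma D.1 applied to $\Phi$, the first and second derivatives of $\Phi$ are at most $Ch^{-2\varepsilon}E_1$ within distance $h^{\varepsilon/2}$ of $\Sigma$. Since $(m,\sigma)$ is Hölder of order $\alpha$, it follows that $|\partial_\sigma\Phi(m,\sigma)|\ge E_1/2$ on a subcube of $U$ of side $ch^{2\varepsilon/\alpha}$.

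This subcube contains a fraction at least $ch^{2\varepsilon d/\alpha}$ of the cubes of $\mathcal A_h$. For $2\varepsilon<\alpha'$ and small $h$, Lemma C.3 gives $[m_J]_{A,g_J}\ge ch^\alpha E_1-Ch^\beta$ on each of them. Thus

$$h^\alpha E_1\le Ch^{-\varepsilon d/\alpha}\rho_h(J)+Ch^\beta .$$

Combine this with (D.2) and rename $\varepsilon$. ∎

**Proof of Theorem 4.2.** *Step 1: the roughness of $\hat J$.* Let $\mathbf t$ consist of the constant function and the Haar functions of $H(y)$, with values $0$ and $\pm1$, down to intervals of probability $1/k$. Then $|\mathbf t|^2=1+\log_2k$. For $J\in\mathcal J_N$, the absolute Haar coefficients at each level sum to at most $B$. So $J=\theta^T\mathbf t$, and Lemma A.2 applies with $\Lambda=C(\log N)^{1/2}$. The choice of $h$ gives $v_h\nu_h^{-1/2}\le h^{2\beta}$ and $N^{-1}\le h^{2\beta}$. The assumption $\beta\ge d/4$ gives $v_h\le1$.

The entries of $\mathbf V_A(J)$ depend linearly on $J$ through the two functions

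$$E[(\mu+\sigma e)^j\tau(\mu+\sigma e)],\qquad j=0,1,$$

evaluated at $(m(\mathbf x),\sigma(\mathbf x))$. Their derivatives of each order are bounded uniformly in $J$ on a rectangle containing these points. By Jackson's theorem they are within $C_\varepsilon/N$ of polynomials of degree at most $N^\varepsilon$. By multilinearity, all the $\Delta(J)$ lie within $C_\varepsilon/N$ of one linear space $\mathcal L$ of dimension at most $CN^{2(q+1)\varepsilon}$.

Apply Lemma A.2 with this space and $\theta'=0$. Since $\varepsilon$ is arbitrary, (A.1) gives, for every $\varepsilon>0$,

$$\sup_{J\in\mathcal J_N}\left\{\big|\hat Q_h(J)-\|\Delta(J)\|^2\big|-\tfrac12\|\Delta(J)\|^2\right\}\le O_p(N^\varepsilon h^{2\beta}). \tag{D.3}$$

Let $J_N\in\mathcal J_N$ agree with $J_0$ at one point of each interval. Then $\int|J_N-J_0|\,dH\le B/k$. The conditional normal densities, multiplied by $1+|y|$, are bounded by a constant times the logistic density. Hence $\|\Delta(J_N)\|\le Ch^\beta+C/N$. Since $\hat Q_h(\hat J)\le\hat Q_h(J_N)$, (D.3) and Lemma A.1 yield $\rho_h(\hat J)=O_p(N^\varepsilon h^\beta)$. By Lemma D.2, for every $\varepsilon>0$,

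$$\sup_U|m_{\hat J}-m|=O_p\big(N^{-2(\beta-\alpha)/(4\beta+d)+\varepsilon}\big). \tag{D.4}$$

*Step 2: consistency of $\hat J$ up to a factor.* For $\tau=J/J_0$, put

$$\delta^2(J)=\min_{B^{-2}\le c'\le B^2}\ \sup_{\mathbf x}E\left[(1+Y^2)(\tau(Y)-c')^2\,\middle|\,\mathbf X=\mathbf x\right].$$

The ratios $\tau$ with $J\in\mathcal J_N$ have uniformly bounded values and variation. By Helly's theorem, any sequence of them has a pointwise convergent subsequence. If $|\Phi_\tau|_\Sigma\to0$ along the sequence, the limit has $\Phi_\tau(m,\sigma)=0$ on $U$. It is almost everywhere constant by Lemma C.2, and $\delta\to0$ along the subsequence by dominated convergence. Thus (D.4) implies $\delta(\hat J)=o_p(1)$.

*Step 3: the final fit.* Condition on $\hat J=J$, which is independent of the observations used in (2.1). Multiplying $J$ by a constant does not change the fit, so we may take $c'=1$. Normalize (A.4) by the number of observations used. Rounding the subsample sizes changes expectations by $O(N^{-1})$. Up to this amount, the mean of $\mathbf R_J-\mathbf R_{J_0}$ is

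$$b^{-d}\int K\mathbf z\,\{g_J(m_J-m)+(g_J-g_{J_0})(m-P_0)\}\,d\mathbf x=O\Big(\sup_U|m_J-m|+\delta(J)b^\beta\Big).$$

Its variance is $O(\delta^2(J)b^{2\beta})$, and $E|\mathbf S_J-\mathbf S_{J_0}|\le C\delta(J)$. As in Appendix A, the inverses of both matrices are $O_p(1)$, and $\mathbf R_{J_0}=O_p(b^\beta)$. Therefore

$$\hat m_{\hat J}(\mathbf x_0)-\hat m_{J_0}(\mathbf x_0)=O_p\Big(\sup_U|m_{\hat J}-m|+\delta(\hat J)b^\beta+N^{-1}\Big).$$

Steps 1 and 2 now give (4.1). The last assertion holds because $2(\beta-\alpha)/(4\beta+d)>\beta/(2\beta+d)$ exactly when $\alpha<\beta d/(4\beta+2d)$. ∎
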